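# Three-Receiver Less Noisy Broadcast Channels with Side Information: Superposition Coding Can Fail When the Weakest Receiver Is Uninformed

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hajizadeh and Hodtani proved that superposition coding achieves the capacity region of the 3-receiver less noisy broadcast channel when the side information is known non-causally at the transmitter and at all receivers. We show that optimality can fail when the side information is withheld from the weakest receiver alone, even after Gel'fand-Pinsker binning is added. For every $n_0$ and $\zeta>0$ we construct a finite-alphabet channel, less noisy in every state, and an achievable triple $(R_1,R_2,R_3)$ with $R_3>0$. On this channel, superposition coding with binning over super-symbols of up to $n_0$ letters gives the weakest receiver at most $\zeta R_3$ if the other two keep the rates $R_1$ and $R_2$. The channel depends on $n_0$ and $\zeta$, and $R_3$ is very small. By contrast, the single-letter scheme is optimal for any two of the three receivers, so it loses at most a factor $3/2$ when all three rates are scaled together.

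*Keywords: 3-receiver broadcast channel, less noisy, side information, superposition coding*

## I. Introduction

Körner and Marton [2] introduced the less noisy broadcast channel (BC) and proved that superposition coding is optimal for two receivers. Nair and Wang [3] did the same for three. Side information (SI) at the transmitter was treated by Shannon [4] in the causal case and by Gel'fand and Pinsker [5] in the non-causal case. Steinberg [6] combined superposition with binning for the 2-receiver degraded BC, and showed that the combination is optimal when the stronger receiver also knows the SI. Lapidoth and Wang [7] gave an outer bound for general 2-receiver BCs with one informed receiver. Related capacity theorems appear in [8].

Hajizadeh and Hodtani [1] joined these two lines of work. Their Theorem 2 gives a superposition and binning region for the 3-receiver less noisy BC with non-causal SI. Their Theorem 3 shows that it is the capacity region when all three receivers are informed. Further bounds for three receivers are in [9]. In view of Steinberg's theorem, the natural improvement of [1] is to leave the weakest receiver uninformed. This only weakens a receiver that is already last in the order. The region of [1] remains achievable, and it remains optimal for each pair of receivers.

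In this paper, we show that this improvement is false. At fixed rates for the two informed receivers, the region of [1] can miss the rate of the third by an arbitrarily large factor. The same is true of its extension to any prescribed number of letters.

Standard schemes are known to fail in other broadcast problems. These include a common message with SI [10], three receivers with two degraded message sets [11], three general receivers [12] and, recently, two general receivers [13]. As in [11] and [13], our gain comes from coding over pairs of letters. Those examples do not concern a less noisy chain of receivers, and we know of no earlier counterexample for the present model. We use the known fact that a rare strong observation can be less noisy than a frequent weak one, although the latter is not a degraded version of it (see [15] for the $\chi^2$ criterion behind this). We also use an entropy inequality of Han's type [16] and standard concentration bounds.

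Section II contains the definitions. Section III describes the superposition region and what it does achieve. Section IV states and proves the main theorem, and Section V concludes.

## II. Definitions

All alphabets are finite and logarithms are natural. We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$, and $\operatorname{avg}$ for a uniform average. Boldface letters denote $n$-sequences. For real arrays, $v\cdot v'$ is the entrywise inner product and $|v|^2=v\cdot v$.

***Definition 1:*** The channel $X\to Y$ is less noisy than $X\to Z$, written $Y\succeq Z$, if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. A 3-receiver less noisy BC with SI consists of an i.i.d. state $S$ and a memoryless channel $p(y_1,y_2,y_3|x,s)$ such that $Y_1\succeq Y_2\succeq Y_3$ for every fixed $s$.

This is the model of [1]. Since $I(U;Y)=I(X;Y)-I(X;Y|U)$, the relation $Y\succeq Z$ holds exactly when $I(X;Y)-I(X;Z)$ is concave in the input law [14].

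***Definition 2:*** A code with *two informed receivers* maps independent uniform messages $M_1,M_2,M_3$ and the whole sequence $\mathbf S$ to $\mathbf X$. Receiver $j\in\{1,2\}$ estimates $M_j$ from $(\mathbf Y_j,\mathbf S)$. Receiver 3 estimates $M_3$ from $\mathbf Y_3$ only. The capacity region $\mathcal C$ is the closure of the set of rate triples attainable with vanishing average error probability.

The next lemma is standard. Its proof replaces one letter at a time, as in [3].

**Lemma 1:** Let $X_h\to Y_h$ be less noisy than $X_h\to Z_h$ for each $h\in[n]$, with independent noise for different $h$. Then $\mathbf Y\succeq\mathbf Z$, and every input law satisfies
$$I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)\le\sum_h\,[I(X_h;Y_h)-I(X_h;Z_h)].$$

**Proof:** With $E_h=(Y^{h-1},Z_{h+1}^n)$, telescoping gives
$$I(U;\mathbf Y)-I(U;\mathbf Z)=\sum_h\,[I(U;Y_h|E_h)-I(U;Z_h|E_h)].$$
Each term is nonnegative. For $U=\mathbf X$ the $h$-th term is $I(X_h;Y_h|E_h)-I(X_h;Z_h|E_h)$, and by concavity it does not decrease when $E_h$ is removed. ∎

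## III. The Superposition Region with Two Informed Receivers

Let $\mathcal P_n$ be the set of laws $p(\mathbf s)p(u|\mathbf s)p(v|u,\mathbf s)p(\mathbf x|v,\mathbf s)$ for $n$ channel uses. Let $\mathcal R_n$ be the closure of the set of nonnegative triples that satisfy, for some law in $\mathcal P_n$,
$$\begin{aligned}
R_1&\le I_1:=\tfrac1n I(\mathbf X;\mathbf Y_1|V,\mathbf S),\\
R_2&\le I_2:=\tfrac1n I(V;\mathbf Y_2|U,\mathbf S),\\
R_3&\le I_3:=\tfrac1n\,[I(U;\mathbf Y_3)-I(U;\mathbf S)].
\end{aligned}\tag{1}$$
Then $\mathcal R_1$ is the region of [1, Theorem 2] for the outputs $(Y_1,S)$, $(Y_2,S)$ and $Y_3$. Replacing $V$ by $(U,V)$ does not change (1), so we assume that $V$ determines $U$. Including a time-sharing variable in $U$ shows that $\mathcal R_n$ is convex.

The following facts come from the known arguments of [1], [3], [5] and [6]. They give the context for the main theorem, whose proof does not use them.

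**Proposition 1:** For every 3-receiver less noisy BC with SI and two informed receivers:

1. $\mathcal C$ is the closure of $\bigcup_n\mathcal R_n$.
2. Every point of $\mathcal C$ with a zero coordinate belongs to $\mathcal R_1$.
3. $\frac23\mathcal C\subseteq\mathcal R_1$.

**Proof:** For part 1, apply the scheme of [1] to $n$ letters. The stronger receivers can decode the layers of the weaker ones, because Lemma 1 gives
$$I(U;\mathbf Y_j,\mathbf S)\ge I(U;\mathbf Y_3)\quad(j=1,2),\qquad I(V;\mathbf Y_1|U,\mathbf S)\ge I(V;\mathbf Y_2|U,\mathbf S).$$
The converse is Fano's inequality with $U=M_3$ and $V=(M_2,M_3)$.

For part 2, the case $R_3=0$ follows from [1, Theorem 3] by merging its two auxiliaries into $V$. Otherwise, only receiver 3 and one receiver $j\in\{1,2\}$ have messages. Put $U_h=(M_3,Y_3^{h-1},S_{h+1}^n)$. The converse in [5] gives
$$nR_3\le\sum_h[I(U_h;Y_{3h})-I(U_h;S_h)]+o(n).$$
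By Fano's inequality and Lemma 1,
$$\begin{aligned}
nR_j-o(n)&\le\sum_hI(X_h;Y_{jh}|M_3,\mathbf S,Y_j^{h-1})\\
&\le\sum_hI(X_h;Y_{jh}|M_3,\mathbf S,Y_3^{h-1})\le\sum_hI(X_h;Y_{jh}|U_h,S_h).
\end{aligned}$$
Now time-share, and take $V=U$ if $j=1$ and $V=(U,X)$ if $j=2$.

For part 3, note that $\frac23(R_1,R_2,R_3)$ is the average of the projections of $(R_1,R_2,R_3)$ onto the three coordinate planes. ∎

## IV. A Less Noisy Broadcast Channel on Which Superposition Coding Fails

**Theorem 1:** For every integer $n_0\ge1$ and every $\zeta\in(0,1)$ there are a 3-receiver less noisy BC with SI and two informed receivers, and a triple $(R_1,R_2,R_3)\in\mathcal C$ with $R_3>0$, such that
$$(R_1,R_2,R_3')\in\operatorname{conv}(\mathcal R_1\cup\dots\cup\mathcal R_{n_0})\quad\Longrightarrow\quad R_3'\le\zeta R_3 .$$

**Corollary 1.1:** The region of [1, Theorem 2], for SI at the transmitter only, suffers the same loss. This remains true if $X$ in its first inequality is replaced by a third auxiliary random variable.

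**Corollary 1.2:** Theorem 1 remains true if (1) is relaxed to
$$R_3\le I_3,\qquad R_2+R_3\le I_2+I_3,\qquad R_1+R_2+R_3\le I_1+I_2+I_3.$$

**Proof:** We first describe the idea. A superposition code reaches receiver 3 by biasing certain input signs. The channel charges receivers 1 and 2 for this bias, and the charge is low only at one scale, which the state selects. Receiver 3 does not know the scale, and biases at different scales do not add coherently. Our code leaves the signs unbiased and correlates them across two letters instead. Each letter adapts to the state of the other, so the charge stays low while receiver 3 sees the same correlation in every state.

***Cost Functions:*** Put
$$\varepsilon=\zeta/448,\qquad r=\lceil16/\varepsilon\rceil,\qquad \delta=2^{-r-1},\qquad \ell_\theta=2^{-\theta}\quad(\theta\in[r]).$$
The *sign channel with gain $a$* maps $B\in\{\pm1\}$ to a sign with conditional mean $aB$. If $\mathbb EB=t$, its mutual information is $\psi(a)-\psi(at)$, where
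$$\psi(x)=\tfrac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)].$$
We have $\psi''(x)=1/(1-x^2)$ and $x^2/2\le\psi(x)\le x^2$. Let $q_\theta=\delta^2/\psi(\ell_\theta)$. Then
$$q_\theta\le\tfrac12,\qquad\delta^2\le q_\theta\ell_\theta^2\le2\delta^2.\tag2$$
Define
$$c_\theta(t)=\varepsilon\ell_\theta|t|+2\big((|t|-\ell_\theta)^+\big)^2,\qquad
\Psi_\theta(\xi)=\max_{|t|\le1}\,[t\xi-c_\theta(t)].$$

**Lemma 2:**

(a) Each $\Psi_\theta$ is 1-Lipschitz, $0\le\Psi_\theta(\xi)\le|\xi|$, and $\operatorname{avg}_\theta\Psi_\theta(\xi)\le\xi^2/4$.

(b) There are $\tau\in(0,1]$ and, for each $\theta$, symmetric channels $B\to T_{1,\theta}$ and $B\to T_{2,\theta}$ such that
$$I(B;T_{1,\theta})-I(B;T_{2,\theta})=\tau\,[e_\theta(1)-e_\theta(\mathbb EB)].\tag3$$
Here $e_\theta$ is even and convex, $e_\theta(0)=0$, and $|e_\theta-c_\theta|\le\varepsilon\delta^2$ on $[-1,1]$. In particular, $T_{1,\theta}\succeq T_{2,\theta}$.

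**Proof:** (a) The first two claims are immediate. With $x=(|t|-\ell_\theta)^+$,
$$t\xi-c_\theta(t)\le\min(|t|,\ell_\theta)(|\xi|-\varepsilon\ell_\theta)+x|\xi|-2x^2\le\ell_\theta(|\xi|-\varepsilon\ell_\theta)^++\xi^2/8 .$$
The $\ell_\theta$ that are smaller than $|\xi|/\varepsilon$ sum to at most $2|\xi|/\varepsilon$. So the first term on the right averages to at most $2\xi^2/(\varepsilon r)\le\xi^2/8$.

(b) Mollify $c_\theta$, subtract the value at zero, and add a small multiple of $t^2$. This gives an even $C^2$ function $\tilde c$ within $\varepsilon\delta^2/2$ of $c_\theta$, with $\tilde c(0)=0$ and $\tilde c''>0$ on $[-1,1]$.

The functions $t\mapsto a^2/(1-a^2t^2)$, $0<a\le\frac12$, span a dense subspace of the even continuous functions on $[-1,1]$. Indeed, expansion in powers of $a$ shows that an even signed measure annihilating them has all moments zero, so it vanishes.

Choose a finite sum $\sum_ay_a\,a^2/(1-a^2t^2)$ that is positive and within $\varepsilon\delta^2$ of $\tilde c''$. This sum is the second derivative of $e_\theta(t)=\sum_ay_a\psi(at)$. Integrating twice from zero gives $|e_\theta-\tilde c|\le\varepsilon\delta^2/2$.

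Take $\tau\le1$ so small that $\tau\sum_a|y_a|\le1$ for every $\theta$. Let $T_{1,\theta}$ use the sign channel with gain $a$ with probability $\tau y_a^+$, and let $T_{2,\theta}$ use it with probability $\tau(-y_a)^+$. Both use gain zero otherwise, and both reveal the gain. This gives (3). ∎

Now fix
$$\rho=\frac{\varepsilon\delta^2\tau}{3240\,n_0},\qquad
\nu=\Big\lceil\frac{20\,n_0}{\rho\tau\varepsilon\delta^2}\Big\rceil,\qquad
p_1=8\rho\tau,\quad p_2=\rho,\quad p_0=1-p_1-p_2.$$
The last free parameter is an integer $m$, which is taken sufficiently large after all of the above. Put
$$d=2^{5n_0m},\qquad N=d^{11},\qquad\beta=200(\ln N)^2,\qquad\eta=\rho\tau\varepsilon\delta^2m .$$
Thus $\ln N+m\le40n_0m$, while $\beta=O(m^2)$ and $\eta\to\infty$ as $m\to\infty$.

***Table Generation:*** A *table* assigns an $m\times d$ sign matrix $f(c,a,b,j)$ to each $c\in[d^2]$ and $a,b,j\in[N]$. For a *colour* $c$ and an *orientation* $o\in\{0,1\}$, write
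$$F(\gamma,k,j)=\begin{cases}f(c,\gamma,k,j),&o=0,\\ f(c,k,\gamma,j),&o=1.\end{cases}\tag4$$
Let $F_i$ denote the $i$-th row. For $v\in[-1,1]^{m\times d}$ with rows $v_i$, define
$$\Lambda(\gamma,\theta,v)=\max_k\ 8\ln\operatorname*{avg}_j\exp\Big(\frac18\sum_{i=1}^m\Psi_\theta\big(v_i\cdot F_i(\gamma,k,j)\big)\Big)\ \ge0 .$$

**Lemma 3:** For large $m$ there is a table with the following properties.

(T1) For all $c$, $o$ and $v$, $\ \operatorname{avg}_{\gamma,\theta}\Lambda(\gamma,\theta,v)\le|v|^2/2+7$.

(T2) Fix any colours, orientations and row indices, and let $y$ be one of the following arrays:

- $F_i(\gamma,k,j)$;
- $F_i(\gamma,k,j)\otimes F_{i'}(\gamma,k,j)$, where $i\ne i'$;
- $F_i(\gamma,k,j)\otimes F'_{i'}(\gamma',k',j')$, where $F$ and $F'$ have different colours.

Then $\operatorname{avg}\max\,(\phi\cdot y)^2\le\beta|\phi|^2$ for every real array $\phi$. The maximum is over $k,j$ (and $k',j'$), and the average is over $\gamma$ (and $\gamma'$).

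(T3) $\displaystyle\operatorname*{avg}_{c,a,b,j,j'}\ \prod_{i=1}^m\Big(1+d^{-2}\big(f_i(c,a,b,j)\cdot f_i(c,a,b,j')\big)^2\Big)\le4$.

**Proof:** Choose all signs independently and uniformly. We first bound expectations, and then make the bounds uniform in $v$ and $\phi$.

For (T1), fix $\gamma,\theta,v$. The $N^2$ exponentials in $\Lambda$ are i.i.d. Let $\sigma^2$ be their second moment. Each of the $N$ averages over $j$ has mean at most $\sigma$ and variance at most $\sigma^2/N$. The expected maximum is at most the mean plus the square root of the sum of the variances, hence at most $2\sigma$. With $\xi_i=v_i\cdot F_i$, Jensen's inequality gives
$$\mathbb E\Lambda\le8\ln2+4\sum_i\ln\mathbb E\,e^{\Psi_\theta(\xi_i)/4}.$$
Let $\xi_i'$ be an independent copy of $\xi_i$. By Jensen's inequality, symmetry and the Lipschitz property,
$$\mathbb E\,e^{(\Psi_\theta(\xi_i)-\mathbb E\Psi_\theta(\xi_i))/4}
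\le\mathbb E\cosh\frac{\Psi_\theta(\xi_i)-\Psi_\theta(\xi_i')}4
\le\mathbb E\cosh\frac{\xi_i-\xi_i'}4\le e^{|v_i|^2/16}.$$
Since $\mathbb E\xi_i^2=|v_i|^2$, Lemma 2(a) yields $\operatorname{avg}_\theta\mathbb E\Lambda\le6+|v|^2/2$.

For (T2), let $|\phi|=1$. Each $\phi\cdot y$ is a polynomial of degree at most two in independent signs, with second moment one. By Bonami's inequality [17, Theorem 9.21], its $L^p$ norm is at most $p-1$ for every $p\ge2$. The maximum has at most $N^4$ terms. Taking $p=8\ln N$ gives
$$\mathbb E\max(\phi\cdot y)^2\le N^{8/p}p^2\le\beta-1 .$$

For uniformity, treat each $\theta$ in (T1) separately. In the third case of (T2), treat each value of $\gamma'-\gamma \bmod N$ separately. This leaves polynomially many (in $d$) averages, each of $N$ independent terms. Each term is a function of $v$ or $\phi$ on a cube $[-1,1]^D$ with $D\le d^2$. It takes values in $[0,d^4]$ and is $2d^4$-Lipschitz in the maximum norm.

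Take a grid of mesh $1/(8d^4)$, which has at most $(16d^4+1)^{d^2}$ points. At a grid point, Hoeffding's inequality [18] shows that an average exceeds its mean by $\frac12$ with probability at most $\exp(-N/(2d^8))=\exp(-d^3/2)$. Moving to the nearest grid point changes the average and its mean by at most $\frac14$ each. So, with probability tending to one, every average is at most its mean plus one throughout its cube. This proves (T1) and, by homogeneity, (T2).

Finally, the left side of (T3) has expectation at most $2^m/N+(1+1/d)^m\le2$. Hence (T3) holds with probability at least $\frac12$. ∎

***The Channel:*** Fix such a table. The state is
$$S=(C,O,\Gamma,\Theta),\quad\text{uniform on }[d^2]\times\{0,1\}\times[N]\times[r].$$
The input is $X=(\tilde X,P)$, where
$$\tilde X=(L,K,J,B)\in[r]\times[N]\times[N]\times\{\pm1\}^m$$
and $P$ is a *pad* described below. Let $F=F(\Gamma,K,J)$ be the matrix (4) for colour $C$ and orientation $O$.

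The channel draws a mode $0$, $1$ or $2$ with probabilities $p_0,p_1,p_2$. The mode is channel noise, independent of the input and the state. The channel then forms four variables $A,Z,W_1,W_2$. Both $A$ and $Z$ contain the mode. The remaining contents are listed below, and anything not listed is blank.

- *Mode 0.* Draw $G_1,\dots,G_m$ independently and uniformly from $[d]$, and put $D_i=B_iF_{i,G_i}$. The variable $Z$ contains $G$ and signs $Z_1^\circ,\dots,Z_m^\circ$, where $Z_i^\circ$ is $D_i$ sent through the sign channel with gain $\delta$. The variable $A$ contains $L$, $G$ and $A_1^\circ,\dots,A_m^\circ$. With probability $q_L$, the symbol $A_i^\circ$ is $D_i$ sent through the sign channel with gain $\ell_L$. Otherwise it is an erasure.
- *Mode 1.* $W_1=(K,J)$ and $W_2=K$.
- *Mode 2.* For $j=1,2$, the variable $W_j$ contains $(K,J)$ and the outputs of the channel $T_{j,\Theta}$ on $B_1,\dots,B_m$.

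All component channels have independent noise. Identify the alphabet of $W_2$ with a cyclic group $\mathbb G$, and let the pad $P$ take values in $\mathbb G^\nu$. The channel draws $Q$ uniformly from $[\nu]$, and forms $P^*$ by adding $W_2$ to the $Q$-th coordinate of $P$. The outputs are
$$Y_1=(A,W_1,P),\qquad Y_2=(A,Q,P^*),\qquad Y_3=(C,O,Z).\tag5$$

*The channel is less noisy.* Fix $s$. We have $(A,W_1)\succeq(A,W_2)$. This is clear in modes 0 and 1. In mode 2 it follows from Lemmas 1 and 2(b), after conditioning on $(K,J)$. Conditioning also on $P$ gives $Y_1\succeq(A,W_2,P)$, and $Y_2$ is a degraded version of the latter.

Next, by (2) and $\ell_\theta\ge\delta$,
$$\frac{d^2}{dt^2}\,[q_\theta\psi(\ell_\theta t)-\psi(\delta t)]=\frac{q_\theta\ell_\theta^2}{1-\ell_\theta^2t^2}-\frac{\delta^2}{1-\delta^2t^2}\ge0 .$$
So $D_i\to A_i^\circ$ is less noisy than $D_i\to Z_i^\circ$ for each value of $L$. Conditioning on the mode and on $(L,G)$, Lemma 1 gives $A\succeq Z$. Therefore $Y_1\succeq Y_2\succeq Y_3$.

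*A functional for the first two rates.* For a fixed state sequence and a law $p$ of $\tilde{\mathbf X}$, define
$$\begin{aligned}
\Phi(p)&=I(\tilde{\mathbf X};\mathbf A,\mathbf W_1)-H(\mathbf W_2|\mathbf A)\\
&=I(\tilde{\mathbf X};\mathbf A)+\big[I(\tilde{\mathbf X};\mathbf A,\mathbf W_1)-I(\tilde{\mathbf X};\mathbf A,\mathbf W_2)\big]-p_2m\sum_hH(T_{2,\theta_h}|B).
\end{aligned}\tag6$$
The last sum does not depend on $p$, since the channels $T_{2,\theta}$ are symmetric. The bracket is concave in $p$ by Lemma 1.

For a single letter with $L,K$ constant and $(J,B)$ uniform, the identity $q_L\psi(\ell_L)=\delta^2$ and (3) show that $\Phi$ equals
$$\varphi_\theta=p_0m\delta^2+p_1\ln N+p_2m\,[\tau e_\theta(1)-H(T_{2,\theta}|B)].\tag7$$
Put $R^*=\nu\ln|\mathbb G|+\operatorname{avg}_\theta\varphi_\theta$.

**Achievability:** We find a triple in $\mathcal C$ such that
$$\Big(1-\frac1\nu\Big)R_1+R_2\ge R^*-5\eta,\qquad R_3\ge\frac{\delta^4m}{8d}.\tag8$$

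***Encoding:*** Every terminal knows the sequences of colours and orientations. For each colour, match its successive positions of orientation 0 with its successive positions of orientation 1. With probability tending to one, a block of length $n$ yields $(1-o(1))n/(2d^2)$ pairs of every colour. One pair of each colour forms a super-symbol. The super-symbols are memoryless, because the matching does not depend on the components $\Gamma$ and $\Theta$.

In a pair, let primes mark the letter of orientation 1. Take $U,B\in\{\pm1\}^m$, $J\in[N]$ and $P,P'\in\mathbb G^\nu$ uniform, mutually independent, and independent of the states. Send the pads $P,P'$ together with
$$\tilde X=(\Theta',\Gamma',J,B),\qquad\tilde X'=\big(\Theta,\Gamma,J,(U_iB_i)_{i\le m}\big).\tag9$$
By (4), both letters use the same matrix $F=f(C,\Gamma,\Gamma',J)$.

***Decoding:*** Rule (9) is a Shannon strategy [4] for the pair. It produces a BC without SI whose input is $(U,P,P',J,B)$, and whose first two outputs include $(S,S')$. This BC is less noisy, by Lemma 1 and the independence of its input from the states. Ordinary superposition coding [3] with $V=(U,P,P')$ therefore achieves
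$$\begin{aligned}
2R_1&=I(\tilde X,\tilde X';A,W_1,A',W_1'\,|\,U,S,S'),\\
2R_2&=2\nu\ln|\mathbb G|-H(W_2,W_2'\,|\,A,A',U,S,S'),\\
2R_3&=I(U;Z,Z'\,|\,C),
\end{aligned}\tag{10}$$
where the common colour $C$ is uniform.

***Rate of Receiver 3:*** With probability $p_0^2/d$, both modes are 0 and $G_i=G_i'$. The receiver sees this event, and it is independent of $U$. On this event $D_iD_i'=U_i$, so $Z_i^\circ Z_i'^\circ$ is $U_i$ sent through the sign channel with gain $\delta^2$. The $U_i$ are independent and $p_0^2\ge\frac12$. Hence
$$2R_3\ge\frac{mp_0^2}{d}\,\psi(\delta^2)\ge\frac{\delta^4m}{4d}.$$

***Rates of Receivers 1 and 2:*** Condition on $(U,S,S')$. By (10), $2(R_1+R_2)$ equals $2\nu\ln|\mathbb G|$ plus the expectation of $\Phi$ for the pair. Each letter separately has the kind of law used in (7). Since
$$\Phi=H(\mathbf A)+H(\mathbf A,\mathbf W_1)-H(\mathbf A,\mathbf W_2)-H(\mathbf A,\mathbf W_1|\tilde{\mathbf X})$$
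and the last term is additive over letters, the value for the pair is
$$\varphi_\theta+\varphi_{\theta'}-I(A;A')-\big[I(A,W_1;A',W_1')-I(A,W_2;A',W_2')\big].\tag{11}$$

To bound $I(A;A')$, note that $D$ is uniform and independent of $(J,G,G')$, and so is $D'$. The vector $(D_iD_i')_i=(U_iF_{i,G_i}F_{i,G_i'})_i$ is a function of $(J,G,G')$. Therefore
$$\begin{aligned}
I(A;A')&\le I(G,D;G',D')=m\ln2-H\big((D_iD_i')_i\,\big|\,G,G'\big)\\
&\le\ln\operatorname*{avg}_{j,j'}\prod_i\Big(1+d^{-2}\big(f_i(c,\gamma,\gamma',j)\cdot f_i(c,\gamma,\gamma',j')\big)^2\Big).
\end{aligned}$$
The last step bounds the entropy below by minus the logarithm of the collision probability. It then uses $2^m\mathbb 1\{x=x'\}=\prod_i(1+x_ix_i')$ for sign vectors, and Jensen's inequality over $(G,G')$. By (T3), the average of $I(A;A')$ over the states is at most $\ln4$, which is at most $\eta$ for large $m$.

The bracket in (11) is an average over the two independent modes.

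- For modes $(0,0)$ it is zero.
- For modes $(1,0)$ it is $I(J;A')=0$. The same holds for $(0,1)$.
- For modes $(2,0)$, we may condition on $(J,G')$, since $J$ is independent of $A'$ and $G'$ is independent of the first letter. The $m$ coordinates are then independent. Since $L'=\theta$, the mean of $B_i$ given $A_i'^\circ$ is $\pm\ell_\theta$ with probability $q_\theta$, and zero otherwise. By (3) and (2), the bracket equals
$$m\tau q_\theta e_\theta(\ell_\theta)\le m\tau q_\theta(\varepsilon\ell_\theta^2+\varepsilon\delta^2)\le3m\tau\varepsilon\delta^2 .$$
This case and the symmetric case $(0,2)$ each have probability at most $\rho$. Together they contribute at most $6\eta$.
- Both modes are nonzero with probability at most $81\rho^2$. The bracket is then at most $H(J,B)\le40n_0m$. The contribution is at most $3240\rho^2n_0m=\eta$.

The total loss in (11) is thus at most $8\eta$ on average, so $R_1+R_2\ge R^*-4\eta$. Also $2R_1\le H(J,B)\le40n_0m$, so $R_1/\nu\le\eta$. This proves (8).

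**Converse:** We now bound the regions $\mathcal R_n$. Fix $n\le n_0$ and a law in $\mathcal P_n$. For a law $p$ of one letter $\tilde X$, define its *cost*
$$\kappa_\theta(p)=8\,[\ln N-H(J|K)]+\sum_{i=1}^m\mathbb E\,c_\theta(t_i)\ \ge0,\qquad t_i=\mathbb E[B_i|K,J].$$
Let $\kappa_h$ be the cost, with $\theta=\Theta_h$, of the conditional law of $\tilde X_h$ given $(U,\mathbf S)$. Put $\bar\kappa=\frac1n\sum_h\mathbb E\kappa_h$. Lemma 4 shows that receivers 1 and 2 pay this cost, and Lemma 5 shows that it limits the rate of receiver 3.

**Lemma 4:** $\ (1-1/\nu)I_1+I_2\le R^*+\ln r+\eta-\rho\tau\bar\kappa$.

**Proof:** Condition throughout on $\mathbf S=\mathbf s$, and put $E=(V,\mathbf A)$.

The pair $(\mathbf Q,\mathbf P^*)$ reveals all $n\nu$ coordinates of $\mathbf P$ except those selected by $\mathbf Q$. Each coordinate is selected with probability $1/\nu$, and $\mathbf Q$ is independent of $(\mathbf P,\mathbf W_2,E)$. Index the coordinates in a fixed order by $x$. The chain rule gives
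$$H(\mathbf P|\mathbf P^*,\mathbf Q,E)\le\frac1\nu\sum_xH(P_x|P_{<x},E)=\frac1\nu H(\mathbf P|E).$$
Given $(\mathbf P,\mathbf Q)$, the variables $\mathbf P^*$ and $\mathbf W_2$ determine each other. So
$$\begin{aligned}
H(\mathbf P^*|\mathbf Q,E)&=H(\mathbf P,\mathbf W_2|E)-H(\mathbf P|\mathbf P^*,\mathbf Q,E)\\
&\ge(1-1/\nu)H(\mathbf P|E)+H(\mathbf W_2|E,\mathbf P).
\end{aligned}$$
It follows that
$$\begin{aligned}
I(V;\mathbf Y_2|U)&\le I(V;\mathbf A|U)+n\nu\ln|\mathbb G|-(1-1/\nu)H(\mathbf P|E)-H(\mathbf W_2|E,\mathbf P),\\
I(\mathbf X;\mathbf Y_1|V)&=I(\tilde{\mathbf X};\mathbf A|V)+H(\mathbf P|E)+I(\tilde{\mathbf X};\mathbf W_1|E,\mathbf P).
\end{aligned}$$
In the weighted sum, $H(\mathbf P|E)$ cancels. Thus $(1-1/\nu)I(\mathbf X;\mathbf Y_1|V)+I(V;\mathbf Y_2|U)$ is at most
$$n\nu\ln|\mathbb G|+I(\tilde{\mathbf X};\mathbf A|U)+I(\tilde{\mathbf X};\mathbf W_1|\mathbf A,V,\mathbf P)-H(\mathbf W_2|\mathbf A,V,\mathbf P).$$
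Up to a constant, the last two terms are the concave bracket of (6), conditioned on $(V,\mathbf P)$. Replacing $(V,\mathbf P)$ by $U$ cannot decrease them. The expression is therefore at most $n\nu\ln|\mathbb G|+\mathbb E\,\Phi(p_{\tilde{\mathbf X}|U})$.

By memorylessness and Lemma 1, $\Phi$ in (6) is at most the sum of its values on the one-letter marginals. For one letter, $I(\tilde X;A)\le p_0(\ln r+m\delta^2)$. By Lemma 1 and (3), applied given $(K,J)$, the bracket in (6) is at most
$$p_1H(J|K)+p_2\tau\sum_i\,[e_\theta(1)-\mathbb E\,e_\theta(t_i)].$$
Since $e_\theta\ge c_\theta-\varepsilon\delta^2$, we obtain $\Phi(p)\le\varphi_\theta+\ln r+\eta-\rho\tau\kappa_\theta(p)$. Sum over the letters and average over $(U,\mathbf S)$. ∎

**Lemma 5:** For large $m$, every $n\le n_0$ and every law in $\mathcal P_n$ satisfy $\ I_3\le(8\delta^2\bar\kappa+6)/d$.

**Proof:** The output $Z$ is a degraded version of the mode 0 observation $\hat Z=(G,Z^\circ)$. Therefore
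$$nI_3\le I(U;\hat{\mathbf Z}|\mathbf C,\mathbf O)-I(U;\mathbf S|\mathbf C,\mathbf O)\le\mathbb E[\Delta_Z-\Delta_S].\tag{12}$$
Here $\Delta_Z$ and $\Delta_S$ are the relative entropies, with respect to the uniform laws, of the conditional laws of $\hat{\mathbf Z}$ and of $(\mathbf\Gamma,\mathbf\Theta)$ given $(U,\mathbf C,\mathbf O)$.

Every possible law of $\hat{\mathbf Z}$ has density at most $2^{nm}$ with respect to the uniform law, so its relative entropy is at most $nm$. Two of the $n$ colours coincide with probability at most $n^2/d^2$. That event contributes at most $n^3m/d^2\le1/d$ to (12).

From now on, fix a value of $(U,\mathbf C,\mathbf O)$ with distinct colours. Let $s$ denote the remaining state $(\boldsymbol\gamma,\boldsymbol\theta)$, let $\mathbb E_0$ be the uniform average over $s$, and let $w(s)$ be the conditional density of $s$ with respect to the uniform law. Then
$$\Delta_S=\mathbb E_0[w\ln w-w+1],$$
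and the integrand is nonnegative.

*Step 1: Expansion of the output law.* Index the $nm$ signs by $\alpha=(h,i)$, and let $F_\alpha$ be row $i$ of the matrix used by letter $h$. For a nonempty set $\mathcal A$ of indices, put
$$b_{s,\mathcal A}=\mathbb E\Big[\bigotimes_{\alpha\in\mathcal A}B_\alpha F_\alpha\,\Big|\,s\Big].$$
Given $s$, the density of $\hat{\mathbf Z}$ at $(g,z)$ is
$$1+\mu_s(g,z)=\mathbb E\Big[\prod_\alpha(1+\delta z_\alpha B_\alpha F_{\alpha,g_\alpha})\,\Big|\,s\Big].$$
Let $\|\cdot\|$ be the $L^2$ norm under the uniform law of $(g,z)$. The products $\prod_{\alpha\in\mathcal A}z_\alpha$ are orthonormal. So every real function $\omega(s)$ satisfies
$$\|\mathbb E_0[\omega\mu_s]\|^2=\sum_{\mathcal A\ne\emptyset}\delta^{2|\mathcal A|}\,d^{-|\mathcal A|}\,\big|\mathbb E_0[\omega\,b_{s,\mathcal A}]\big|^2.\tag{13}$$
We claim that
$$d^{-|\mathcal A|}\,\big|\mathbb E_0[\omega\,b_{s,\mathcal A}]\big|^2\le\beta\,d^{-\min(|\mathcal A|,2)}\,\mathbb E_0[\omega^2].\tag{14}$$
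If $|\mathcal A|\ge2$, choose distinct $\alpha,\alpha'\in\mathcal A$ and fix the tensor coordinates of the other indices. Each of the resulting $d^{|\mathcal A|-2}$ slices has the form $\mathbb E_0[\omega\,\mathbb E[\chi\,F_\alpha\otimes F_{\alpha'}|s]]$, where $\chi$ is a random sign. By Cauchy-Schwarz and (T2), its inner product with a unit array $\phi$ is at most
$$\mathbb E_0\big[|\omega|\max|\phi\cdot(F_\alpha\otimes F_{\alpha'})|\big]\le(\beta\,\mathbb E_0[\omega^2])^{1/2},$$
where the maximum is over the inputs. Property (T2) applies because the colours are distinct. So each slice has squared norm at most $\beta\,\mathbb E_0[\omega^2]$, which gives (14). The case $|\mathcal A|=1$ is the same with a single row.

*Step 2: Dependence between $U$ and the state.* Call $s$ *bad* if $\ln w(s)>2nm+1$, and *good* otherwise. Let $\pi=\mathbb E_0[w\mathbb 1_{\rm bad}]$. Then $\Delta_S\ge2nm\pi$. If $\pi>\frac12$, then $\Delta_Z-\Delta_S\le0$, and (17) below holds trivially. So assume $\pi\le\frac12$, and put
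$$\omega_1=\min(w,1)\mathbb 1_{\rm good},\qquad\omega_2=(w-1)^+\mathbb 1_{\rm good}.$$
Relative entropy is convex and is at most the $\chi^2$ divergence. Hence
$$\begin{aligned}
\Delta_Z&\le\pi nm+\frac{\|\mathbb E_0[(\omega_1+\omega_2)\mu_s]\|^2}{1-\pi}\\
&\le\frac{\Delta_S}2+4\|\mathbb E_0[\omega_1\mu_s]\|^2+4\|\mathbb E_0[\omega_2\mu_s]\|^2.
\end{aligned}\tag{15}$$
For $w\ge1$ we have $w\ln w-w+1\ge(w-1)^2/(2w)$. So $\mathbb E_0[\omega_2^2]\le2e^{2nm+1}\Delta_S$. By (13) and (14), the last term of (15) is at most
$$\frac{8e\beta\,(2e^2)^{nm}}d\,\Delta_S\le8e\beta\,2^{-n_0m}\Delta_S\le\frac{\Delta_S}2$$
for large $m$.

For $\omega_1$, the terms of (13) with $|\mathcal A|\ge2$ sum to at most $2^{nm}\beta/d^2\le1/d$. Let $v^{(h)}\in[-1,1]^{m\times d}$ be the matrix whose $i$-th row is $\mathbb E_0[\omega_1b_{s,\{(h,i)\}}]$. We have shown that
$$\Delta_Z-\Delta_S\le\frac4d\Big(1+\delta^2\sum_h|v^{(h)}|^2\Big).\tag{16}$$

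*Step 3: The terms of first order.* Fix $h$, and drop it from $v^{(h)}$ and from the input and state variables. Given $s$, the matrix $F$ is a function of $(K,J)$. By the definition of $\Psi_\theta$,
$$\mathbb E\Big[\sum_iB_i\,v_i\cdot F_i\,\Big|\,s\Big]=\mathbb E\Big[\sum_it_i\,v_i\cdot F_i\,\Big|\,s\Big]\le\mathbb E\Big[\sum_ic_\theta(t_i)+\sum_i\Psi_\theta(v_i\cdot F_i)\,\Big|\,s\Big].$$
Every function $x$ on $[N]$ and every law of $J$ satisfy Gibbs' inequality
$$\mathbb E\,x(J)\le8[\ln N-H(J)]+8\ln\operatorname*{avg}_je^{x(j)/8}.$$
Apply it to the second sum, conditionally on each value of $K$. This gives
$$\mathbb E\Big[\sum_iB_i\,v_i\cdot F_i\,\Big|\,s\Big]\le\kappa_h+\Lambda(\gamma,\theta,v).$$
Multiply by $\omega_1$ and apply $\mathbb E_0$. The left side becomes $|v|^2$. On the right, use $\omega_1\le w$ for the first term, and $\omega_1\le1$ with (T1) for the second. We get
$$|v|^2\le\mathbb E_0[w\kappa_h]+|v|^2/2+7,$$
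that is, $|v|^2\le2\,\mathbb E_0[w\kappa_h]+14$. Since $56\delta^2\le1$, (16) becomes
$$\Delta_Z-\Delta_S\le\frac1d\Big(8\delta^2\sum_h\mathbb E_0[w\kappa_h]+n+4\Big).\tag{17}$$
Average over $(U,\mathbf C,\mathbf O)$ and add the contribution of coinciding colours. The result is $nI_3\le(8\delta^2n\bar\kappa+n+5)/d$, which proves the lemma. ∎

***Comparison of the Bounds:*** Put $\lambda=\rho\tau d/(8\delta^2)$. Adding $\lambda$ times Lemma 5 to Lemma 4 cancels $\bar\kappa$. For large $m$,
$$\Big(1-\frac1\nu\Big)I_1+I_2+\lambda I_3\le R^*+\eta+\ln r+\frac{3\rho\tau}{4\delta^2}\le R^*+2\eta.\tag{18}$$
So the same linear bound holds for the rates throughout $\operatorname{conv}(\mathcal R_1\cup\dots\cup\mathcal R_{n_0})$.

Let $(R_1,R_2,R_3)$ be the achievable triple in (8). If $(R_1,R_2,R_3')$ lies in this convex hull, then (8) and (18) give $\lambda R_3'\le7\eta$. Hence
$$R_3'\le\frac{56\,\varepsilon\delta^4m}d\le448\,\varepsilon R_3=\zeta R_3 .$$
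This proves Theorem 1.

For Corollary 1.1, make $S$ part of the outputs $Y_1$ and $Y_2$ in (5). The channel is still less noisy in every state, and the region of [1, Theorem 2] for it is $\mathcal R_1$. A third auxiliary $V'$ does not enlarge this region, because
$$I(V';Y_1,S|V)-I(V';S|V)=I(V';Y_1|V,S)\le I(X;Y_1|V,S).$$

For Corollary 1.2, note that $\lambda\ge1$ for large $m$. Add the three relaxed inequalities with weights $\lambda-1$, $1/\nu$ and $1-1/\nu$, respectively, and apply (18). ∎

## V. Conclusion

The capacity theorem of [1] does not extend, even with binning, to the case in which only the weakest receiver lacks the side information. In that case superposition coding with binning is optimal for every pair of receivers and achieves $\frac23$ of every achievable triple. Nevertheless, with the other two rates fixed, it can lose an arbitrarily large factor in the weakest receiver's rate, and no fixed number of letters prevents this for all channels.

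Our example has very large alphabets, uses a randomly chosen table, and has a very small $R_3$. We have not determined its capacity region, nor whether the constant $\frac23$ is best possible.
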